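\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\title{Minimizing batch sojourn-times in large polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A single server travels between $N$ queues. Batches of customers arrive at Poisson rate $\lambda$, and each batch may be spread over several queues. We ask how small the mean batch sojourn-time can be made when the route and the service discipline may depend on the whole history. The answer is expressed in one number $\Phi$, the value of a convex program. We prove bounds for every load $\rho<1$, with error terms that vanish in large systems: those in which a single round trip, the size-biased means of batch work and switch-over times, and $(1-\rho)N/\lambda$ are all small compared with $\Phi$. Up to these errors, no policy on any network achieves less than $\Phi/(2(1-\rho))$. For sequence-independent setup times, $\Phi$ is given by a square-root rule for batches, and a static timetable is within a factor $2k/(k+1)$ of the optimum if each batch needs at most $k$ queues. For unrestricted $k$ the factor 2 is best possible: under the Small Set Expansion Hypothesis any smaller constant is NP-hard to achieve, already for lightly loaded large systems. For sequence-dependent switch-over times on large one-way networks, a timetable is within a factor $3/\ln2<4.33$ of the optimum.
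\end{abstract}

\section{Introduction}

In a polling system one server is shared by several queues and loses time whenever it moves between them. Often a single request places customers in several queues at once and is fulfilled only when all of them have been served. The time this takes is the \emph{batch sojourn-time}. It is the maximum of the sojourn-times of the customers in the batch. A good policy must therefore coordinate the visits to different queues, which is unnecessary when only the delays of individual customers count.

Two applications from \cite{GKA16} guide this paper. In make-to-order production, a machine needs a setup before it can make a product, and an order ships when all of its products are ready. The planner may make the products in any sequence and with any frequencies. In a milkrun warehouse, a picker drives through the aisles and collects the items of many orders. With one-way aisles and shortcuts, the picker decides on every round which parts of the warehouse to skip.

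Polling with simultaneous arrivals was analyzed by Levy and Sidi \cite{LS}. Van der Gaast, de Koster and Adan \cite{GKA16} computed the batch sojourn-time under exhaustive, locally-gated and globally-gated service. They found that each of the three can be the best, and asked whether other disciplines do better and how customers should be allocated to queues. They later treated product allocation heuristically \cite{GKA19}. Engels et al.\ \cite{EABR} analyzed two disciplines on a circle and observed that the storage policy has little effect. These papers evaluate given disciplines and provide no bound on what an arbitrary policy can achieve. Work on optimal polling has concentrated on individual customers. It includes the square-root rule for visit frequencies \cite{BLW}, convex lower bounds on networks \cite{BX}, heavy-traffic control \cite{RW}, and asymptotic optimality for long switch-over times \cite{HDP}.

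The closest optimization results concern models without service times. Dey and Schabanel \cite{DS} gave a 4-approximation for broadcasting files when requests are for sets of files and the schedule cannot observe them. For setup times, our program is of the same kind as their lower bound. Bosman et al.\ \cite{BEJMRS} studied routes that revisit each location within a prescribed time. They obtained constant factors on trees and logarithmic factors in symmetric metrics; see also \cite{BO}. In a polling system, however, service uses a fraction $\rho$ of the time. Rounding that wastes a fixed share of the capacity makes a heavily loaded system unstable, and the competing policies can react to the queues.

Our objective is to determine the smallest mean batch sojourn-time $T^*$ over all dynamic policies. For large systems, defined in Section~\ref{sec:model}, we prove
\begin{equation}\label{eq:main}
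\Bigl(\frac12-o(1)\Bigr)\frac{\Phi}{1-\rho}\;\le\;T^*\;\le\;\bigl(c+o(1)\bigr)\frac{\Phi}{1-\rho}.
\end{equation}
The lower bound holds on every network (Theorem~\ref{thm:lower}). For sequence-independent setups and batches that need at most $k$ queues, the upper bound holds with $c=k/(k+1)$ (Theorem~\ref{thm:setup}), and both constants are attained. This determines $T^*$ in polynomial time within a factor $2+o(1)$. Under the Small Set Expansion Hypothesis, every constant factor below 2 is NP-hard to achieve, already at light load (Theorem~\ref{thm:hard}). On one-way networks the upper bound holds with $c=3/(2\ln2)$, however many queues a batch needs (Theorem~\ref{thm:oneway}). Both upper bounds are achieved by timetables whose route ignores the state of the queues. Hence \eqref{eq:main} also limits what dynamic routing can gain.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:time} analyzes general timetables, which we construct for setup times in Section~\ref{sec:setup} and for one-way networks in Section~\ref{sec:oneway}. Section~\ref{sec:ex} contains examples, including the cyclic model of \cite{GKA16}, and Section~\ref{sec:concl} concludes.

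\section{Model description}\label{sec:model}

The server moves on a strongly connected directed graph with nodes $0,1,\dots,N$. Node $0$ is the depot and node $i\ge1$ holds queue $Q_i$. Traversing arc $e$ takes a switch-over time $S_e$ with mean $s_e$ and finite second moment, drawn independently at each traversal. The \emph{length} of a walk is the sum of its mean switch-over times. Every directed cycle has positive length.

Batches arrive in a Poisson process with rate $\lambda$. They are independent copies of a nonzero vector $(K_1,\dots,K_N)$, where $K_i$ customers join $Q_i$. We say that the batch \emph{needs} the queues in $A=\{i:K_i>0\}$. Service times are independent, with queue-dependent distributions and positive means. Let $X_i$ be the work that a batch brings to $Q_i$, and let $X=\sum_iX_i$, with $E(X^2)<\infty$. Put
\[
\rho_i=\lambda E(X_i),\qquad \rho=\sum_i\rho_i<1,\qquad \eps=1-\rho .
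\]

A \emph{policy} decides, without knowledge of future arrivals or switch-over durations, whether the server serves a customer at its current queue, idles, or starts a switch-over. It may randomize, observe service times on arrival and preempt services. Switch-overs are not interrupted. The system starts empty, with the server at the depot. If $L(t)$ is the number of incomplete batches, the mean batch sojourn-time is defined, in accordance with Little's law, by
\[
E(T)=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE(L(u))\,du .
\]
Its infimum over all policies is $T^*$.

A \emph{lap} is a closed walk through the depot with at least one arc; $s(P)$ denotes the length of lap $P$. Given rates $x_P\ge0$ for finitely many laps, let $y_i=\sum_{P\ni i}x_P$. Define
\begin{equation}\label{eq:phi}
\Phi=\min\Bigl\{E\Bigl(\max_{i\in A}\frac1{y_i}\Bigr):\ \sum_Px_Ps(P)\le1\Bigr\}.
\end{equation}
Only one shortest lap per node set matters, so the minimum is attained. If the budget $1$ is replaced by $\eta$, the minimum becomes $\Phi/\eta$.

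Let $\Delta$ be the smallest number such that every arc lies on a lap of length at most $\Delta$, and put
\[
\sigma=\frac{E(X^2)}{E(X)}+\max_{e:\,s_e>0}\frac{E(S_e^2)}{s_e},\qquad \Gamma=\Delta+\sigma .
\]
None of $\Phi$, $\Delta$ and $\sigma$ depends on $\lambda$. A sequence of systems is \emph{large} if
\[
\frac{\Gamma+\eps N/\lambda}{\Phi}\to0 .
\]
The first term says that a single trip or batch is negligible. The second says that $\lambda\Phi/\eps$, which will be the order of the number of waiting batches, is much larger than the number of queues.

We construct policies for two kinds of network. In a \emph{setup system} the arcs are $(0,i)$, with mean setup time $s_i>0$, and $(i,0)$, which takes no time. Here $\Delta=\max_is_i$, and we discard queues without arrivals. In a \emph{one-way network} every directed cycle contains the depot. An example is a fixed order $0,1,\dots,N,0$ in which any queues may be skipped, with an arbitrary switch-over time for each pair $i<j$. In a one-way network laps may be taken to be simple cycles. Then $y_i$ is the flow through $i$ of a circulation, and \eqref{eq:phi} is a convex program with one variable per arc.

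\section{A lower bound for all policies}\label{sec:lower}

We first bound the rate at which any policy can travel. We then show that a queue which is rarely accessible holds up many batches, even if the visits react to the arrivals. Let $M_e(t)$ be the number of switch-overs on $e$ started by time $t$.

\begin{prop}\label{prop:budget}
If $E(T)<\infty$, there are times $t_m\to\infty$ with $\sum_es_eE(M_e(t_m))\le(\eps+o(1))t_m$.
\end{prop}

\begin{proof}
Choose $t_m\to\infty$ with $E(L(t_m))$ bounded. For every $c$, the unserved work at time $t$ is at most $cL(t)$ plus the work of all batches with $X>c$ that have arrived. Its mean is therefore $o(t_m)$ at $t_m$, and the expected time spent serving is $(\rho-o(1))t_m$.

Let $Z=\sum_es_eE(M_e(t_m))$. This is finite, since any $N+1$ consecutive switch-overs include one with positive mean. By Wald's identity, the switch-overs started by $t_m$ have expected total duration $Z$ and expected sum of squared durations at most $\sigma Z$. The part extending beyond $t_m$ thus has mean at most $\sqrt{\sigma Z}$. Hence $Z\le(\eps+o(1))t_m+\sqrt{\sigma Z}$, which gives the claim.
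\end{proof}

\begin{prop}\label{prop:count}
For each $i$, divide time without anticipation into open and closed periods, such that $Q_i$ is not served while closed. Suppose that along some $t_m\to\infty$ the expected open fraction tends to $\omega_i$ and the expected number of closed periods is at most $(y_i+o(1))t_m$. Mark the batches independently, by a common rule, each with a queue $\iota\in A$. Then
\[
E(T)\ge\frac12E\Bigl(\frac{(1-\omega_\iota)^2}{y_\iota}\Bigr)-\frac N{2\lambda},
\]
where $0/0=0$.
\end{prop}

\begin{proof}
Batches marked $i$ arrive at Poisson rate $\mu_i=\lambda\Prob(\iota=i)$; suppose $\mu_i>0$. Let $c_1,\dots,c_R$ be their numbers in the closed periods of $Q_i$ within $[0,t]$. An arrival belongs to the period in progress just before it. Let $L_i(u)$ count those that have arrived in the current closed period, with $L_i(u)=0$ while $Q_i$ is open. These batches are incomplete, so $\sum_iL_i\le L$.

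Let $C$ be the expected closed time in $[0,t]$. The compensation formula for the Poisson process gives
\[
E\sum_lc_l=\mu_iC,\qquad E\sum_l\frac{c_l(c_l-1)}2=\mu_i\int_0^tE(L_i(u))\,du .
\]
By Cauchy--Schwarz, $(\mu_iC)^2\le E(R)\,E\sum_lc_l^2$. Therefore
\[
\int_0^tE(L_i(u))\,du\ge\frac{\mu_iC^2}{2E(R)}-\frac t2 .
\]
Sum over $i$, divide by $\lambda t$, and let $t=t_m\to\infty$.
\end{proof}

\begin{thm}\label{thm:lower}
On every network and at every load,
\[
(1-\rho)T^*\ge\frac\Phi2-2\sqrt{\Phi\Delta}-\frac{(1-\rho)N}{2\lambda}.
\]
\end{thm}

\begin{proof}
Take a policy with $E(T)<\infty$ and divide time into windows of length $h$. The switch-overs started in a window form a walk. It begins at the node where the server is, or is heading, at the start of the window, and it contains every node at which the server is present during the window. Adding length at most $2\Delta$ extends it to a lap. Replace this lap by a fixed shortest lap containing the same nodes.

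Only finitely many laps occur. Along a subsequence of the times in Proposition~\ref{prop:budget}, their expected numbers per unit time converge to rates $x_P$ with
\[
\sum_Px_Ps(P)\le\eps+2\Delta/h .
\]
Declare $Q_i$ open from the first moment in a window at which the server is there until the end of that window. Along a further subsequence, Proposition~\ref{prop:count} applies with $y_i=\sum_{P\ni i}x_P$ and $\omega_i\le hy_i$. Thus $(1-\omega_i)^2/y_i\ge1/y_i-2h$. Marking each batch with a needed queue of smallest $y_i$ gives
\[
E(T)\ge\frac{\Phi}{2(\eps+2\Delta/h)}-h-\frac N{2\lambda}
\ge\frac\Phi{2\eps}-\frac{\Phi\Delta}{\eps^2h}-h-\frac N{2\lambda}.
\]
Choose $h=\sqrt{\Phi\Delta}/\eps$.
\end{proof}

\section{Timetables}\label{sec:time}

This section turns a deterministic schedule for the mean workloads into a policy for the stochastic system.

A \emph{timetable with slack} $\theta\in(0,1)$ is a locally finite division of time into slots that follow a walk from the depot. A switch-over slot for arc $e$ has length $s_e/(1-\theta)$. The other slots are service slots or idle slots at the current node. A customer arriving at $Q_i$ at time $a$ receives an \emph{appointment} $\phi_i(a)\ge a$ in the union $I_i$ of the service slots of $Q_i$. We require that
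\begin{equation}\label{eq:cap}
\rho_i\int_0^\infty f(\phi_i(a))\,da\le(1-\theta)\int_{I_i}f(u)\,du\qquad\text{for all measurable }f\ge0 .
\end{equation}
In our constructions an arrival interval of length $b$ is given a \emph{service amount} $\rho_ib$. This means that it is mapped at a uniform rate onto its own service slots, of total length $\rho_ib/(1-\theta)$. Then \eqref{eq:cap} holds.

The appointment of a switch-over is the end of its slot. The server executes services and switch-overs in order of appointment, with ties in the order of the walk. It starts each task as soon as possible, but never before its appointment. The server is then at the right node for every task, and the policy is non-anticipating and non-preemptive. The timetable may be drawn at random at time $0$.

\begin{prop}\label{prop:time}
Let $d_A(a)=\max_{i\in A}\phi_i(a)-a$. Suppose that $d_A(a)\le D_A$ for constants $D_A>0$. Then, for $0<\delta\le1$,
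\[
E(T)\le\limsup_{t\to\infty}\frac1t\int_0^tE(d_A(a))\,da+\delta E(D_A)+\frac{2\sigma}{\delta\theta}.
\]
\end{prop}

\begin{proof}
Fix the timetable. The tasks form a first-come first-served queue in which they enter at their appointments. Let $W(t)$ be its workload and $w(t)=E(W(t))$. Although the input is dependent, a bound of Kingman's type \cite{Kin} holds:
\begin{equation}\label{eq:kingman}
\int_0^tw(u)\,du\le\frac{\sigma t}{2\theta}.
\end{equation}
To prove it, write $B$ for the duration of a task and $W^-$ for the workload it finds. Summing over the tasks with appointments up to $t$,
\begin{equation}\label{eq:square}
0\le W(t)^2=\sum(2BW^-+B^2)-2\int_0^tW(u)\,du .
\end{equation}

Consider a batch arriving at $a$, and let $W'$ be the workload with this batch removed. Adding tasks raises the workload by at most their total duration. The batch therefore contributes at most
\[
2\sum_{i\in A}X_iW'(\phi_i(a))1_{\{\phi_i(a)\le t\}}+X^2
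\]
to the sum. By the Mecke formula \cite[Chapter 4]{LP}, the expected sum over batches is obtained by integrating over $\lambda\,da$, with $W'$ distributed as $W$ and independent of the batch. By \eqref{eq:cap}, customers thus contribute at most
\[
2(1-\theta)\sum_i\int_{I_i\cap[0,t]}w(u)\,du+\lambda tE(X^2)
\]
in expectation.

No task enters in the interior of a switch-over slot, so $W$ does not increase there. A switch-over on $e$ therefore contributes, in expectation, at most $E(S_e^2)$ plus $2(1-\theta)$ times the integral of $w$ over its slot. The means $s_e$ of the switch-overs in the sum add up to at most $t$. Taking expectations in \eqref{eq:square} now gives $0\le\sigma t-2\theta\int_0^tw$, which is \eqref{eq:kingman}.

A batch arriving at $a$ is complete by $v+W(v)$ for every $v\ge a+d_A(a)$. Take $v=a+d_A(a)+U\delta D_A$, with $U$ independent and uniform on $[0,1]$. The Mecke formula gives
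\[
\frac1\lambda\int_0^tE(L(u))\,du\le\int_0^tE\bigl(d_A(a)+\delta D_A+w(v)+X\bigr)\,da .
\]
For fixed $A$, the density of $v$ is at most $1/(\delta D_A)$, and it vanishes unless $0\le v-a\le2D_A$. By \eqref{eq:kingman},
\[
\int_0^tE(w(v)\mid A)\,da\le\frac2\delta\int_0^{t+2D_A}w(u)\,du\le\frac{\sigma(t+2D_A)}{\delta\theta}.
\]
Finally $E(X)\le\sigma$. Average over the timetable, divide by $t$, and let $t\to\infty$.
\end{proof}

\section{Sequence-independent setup times}\label{sec:setup}

We solve \eqref{eq:phi} for setup systems in Section~\ref{sec:rule} and turn the solution into a timetable in Section~\ref{sec:setupmean}. Section~\ref{sec:hard} shows that the resulting factor 2 is a computational threshold.

\subsection{The square-root rule for batches}\label{sec:rule}

In terms of the periods $\tau_i=1/y_i$, the program minimizes $E(\tau_A)$ subject to $\sum_is_i/\tau_i\le1$, where $\tau_A=\max_{i\in A}\tau_i$. For a set $U$ of queues, put $g(U)=\Prob(A\subseteq U)$ and $s(U)=\sum_{i\in U}s_i$. Starting from $U_0=\emptyset$, choose $U_j\supsetneq U_{j-1}$ to maximize
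\[
\gamma_j=\frac{g(U_j)-g(U_{j-1})}{s(U_j)-s(U_{j-1})},
\]
until all queues are included. Let $G_j=U_j\setminus U_{j-1}$ and $p_j=g(U_j)-g(U_{j-1})$. This is Sidney's decomposition \cite{Sid}, with setups as predecessors of batches. When the batch distribution is listed explicitly, it is found in polynomial time by minimum-cut computations.

\begin{prop}\label{prop:rule}
In a setup system,
\[
\Phi=\Bigl(\sum_j\sqrt{p_j\,s(G_j)}\Bigr)^2,
\]
and the periods $\tau_i=\sqrt{\Phi/\gamma_j}$, $i\in G_j$, are optimal.
\end{prop}

\begin{proof}
Put $\nu_i=\gamma_js_i$ for $i\in G_j$, so that $\sum_i\nu_i=1$. Classifying a batch by the last group that it needs, we find for every $U$
\[
g(U)\le\sum_j\bigl[g(U_{j-1}\cup(U\cap G_j))-g(U_{j-1})\bigr]\le\sum_{i\in U}\nu_i .
\]
Hence $\Prob(\tau_A>t)\ge\sum_{i:\tau_i>t}\nu_i$ for any feasible periods. Integration and Cauchy--Schwarz give
\[
E(\tau_A)\ge\sum_i\nu_i\tau_i\ge\Bigl(\sum_i\sqrt{\nu_is_i}\Bigr)^2=\Bigl(\sum_j\sqrt{p_js(G_j)}\Bigr)^2 .
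\]
By maximality the $\gamma_j$ are positive and non-increasing. With the stated periods, $\tau_A$ is therefore the period of the last group needed, which is $G_j$ with probability $p_j$. Substitution shows that these periods are feasible and attain the bound.
\end{proof}

\subsection{Mean batch sojourn-time}\label{sec:setupmean}

We must realize these periods almost exactly while wasting only a small fraction of $1-\rho$. We use random phases, as \cite{BNS} uses a random order in broadcasting, and resolve conflicts by deadlines.

\begin{thm}\label{thm:setup}
Consider a setup system in which $|A|\le k$, and let $1/\delta\ge4$ be an integer. At every load there is a random timetable with
\[
(1-\rho)E(T)\le\Bigl(\frac k{k+1}+21\delta\Bigr)\Phi+\frac{10\Gamma}{\delta^9}.
\]
\end{thm}

\begin{proof}
Put $\theta=\delta\eps$, $\eta=(1-2\delta)\eps$ and $h=4\Delta/(\delta^9\eps)$. Take optimal periods for budget $\eta$ and round them up to the grid $h(1+\delta)^j$, $j\ge0$. The rounded periods satisfy
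\begin{equation}\label{eq:round}
\sum_i\frac{s_i}{\tau_i}\le\eta,\qquad \eps E(\tau_A)\le(1+6\delta)\Phi+\frac{4\Delta}{\delta^9}.
\end{equation}

\emph{Phases.} A \emph{class} consists of all queues with the same rounded period $\tau$. Its load is $\beta=\sum_i(\rho_i+s_i/\tau)$, and queue $i$ has share $\alpha_i=(\rho_i+s_i/\tau)/\beta$. Call the queue \emph{heavy} if $\alpha_i>\delta^6$ and \emph{light} otherwise. Let $\alpha$ be the total share of the light queues.

Give each light queue \emph{gates} at intervals $\tau$, with an independent uniform phase. Divide time into cells of length $\delta\tau$. The total share of the light queues with a gate in a given cell has mean $\delta\alpha$ and variance at most $\delta^7$. There are $1/\delta$ cells in a period. By Chebyshev's inequality, with probability at least $1-\delta^2$ this share is at most $\delta\alpha+\delta^2$ in every cell. Condition on this event, independently for each class.

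\emph{Bundles.} At the end of each cell the class releases a \emph{bundle} of jobs, with a deadline $2\delta\tau$ later. A job consists of a setup and a service amount. Each light queue with a gate in the cell has a job with amount $\rho_i\tau$, for the arrivals in the period before that gate. Each heavy queue has a job with amount $\rho_i\delta\tau$, for the arrivals in the cell. The size of a job is $s_i$ plus its service amount.

Consider $m\ge1$ consecutive bundles of a class. Every full period has light share exactly $\alpha$, and fewer than $1/\delta$ cells remain. The light jobs therefore have total size at most $\beta\tau(m\delta\alpha+\delta)$. The heavy jobs have total size at most $m\delta\tau\beta(1-\alpha)+m\Delta\delta^{-6}$. With an allowance of $\Delta$ per bundle, the total is at most
\[
(m+1)\delta\tau\beta+2m\Delta\delta^{-6}.
\]
If these bundles are all released and due within $[u,v]$, then $(m+1)\delta\tau\le v-u$. Summed over the classes, $\sum\beta\le\rho+\eta$ and $\sum1/\tau\le2/(\delta h)$. Thus all bundles released and due within $[u,v]$ have total size, including allowances, at most
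\begin{equation}\label{eq:demand}
(v-u)\Bigl(\rho+\eta+\frac{4\Delta}{\delta^8h}\Bigr)=(1-\theta)(v-u).
\end{equation}

\emph{The timetable.} Process the bundles on a deterministic machine of speed $1-\theta$, preemptively by earliest deadline, with ties in a fixed order. The jobs of a bundle are done one after another. An interrupted job repeats its setup when it resumes. Each interruption wastes at most $\Delta$ and is caused by the release of a bundle of higher priority.

All deadlines are met, by the usual demand argument \cite{BRH}. Suppose that a deadline $v$ is missed. Let $u<v$ be the last time at which all bundles due by $v$ and released strictly earlier are finished. Throughout $[u,v]$ the machine works on bundles released and due within $[u,v]$. Only their releases interrupt it, so their allowances cover the waste. As it does not finish them, \eqref{eq:demand} is contradicted.

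Turn completed setups into switch-over slots, service into service slots, and all remaining time into idle slots. This is a timetable with slack $\theta$.

\emph{Delay.} Let $R_i(a)$ be the time from $a$ to the next gate of a light queue, and put $R_i(a)=0$ for a heavy queue. Then
\[
d_A(a)\le\max_{i\in A}R_i(a)+3\delta\tau_A\le2\tau_A .
\]
Before conditioning, the $R_i(a)$ of light queues are independent and uniform on $[0,\tau_i]$. For fixed $A$ their maximum has mean at most $\tau_Ak/(k+1)$. At most $k$ classes are involved, so conditioning changes their joint law by at most $k\delta^2$ in total variation. The maximum never exceeds $\tau_A$. The bound on its mean therefore increases by at most $\min\{k\delta^2,1/(k+1)\}\tau_A\le\delta\tau_A$.

Proposition~\ref{prop:time}, with $D_A=2\tau_A$, gives
\[
E(T)\le\Bigl(\frac k{k+1}+6\delta\Bigr)E(\tau_A)+\frac{2\sigma}{\delta^2\eps}.
\]
Inserting \eqref{eq:round} and using $\delta\le1/4$ completes the proof.
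\end{proof}

In a large system we let $\delta$ tend to zero slowly. By Theorem~\ref{thm:lower}, the timetable is then within a factor $2k/(k+1)+o(1)$ of $T^*$. For $k=1$ it is asymptotically optimal.

\subsection{The factor two is best possible}\label{sec:hard}

We use a result of Manurangsi \cite[Lemma 4]{Man}, which builds on Bansal and Khot \cite{BK}. Assume the Small Set Expansion Hypothesis of \cite{RS}. For every $\zeta>0$, given a hypergraph with vertex set $V$ and a list $H$ of nonempty edges, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] $V$ has a bisection in which each side contains at least $(1/2-\zeta)|H|$ edges.
\item[(b)] Every set of at most $|V|/2$ vertices contains at most $\zeta|H|$ edges.
\end{enumerate}

\begin{thm}\label{thm:hard}
Assume the Small Set Expansion Hypothesis. For every $\gamma\in(0,1)$, it is NP-hard to approximate $T^*$ within a factor $2-\gamma$ for setup systems with an explicitly listed batch distribution. This holds even with unit deterministic setups, equal deterministic service times, $\rho\le\gamma$ and $\Gamma+N/\lambda\le\gamma\Phi$.
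\end{thm}

\begin{proof}
Fix a large constant $q=2^r\ge4$, and take $\zeta$ with $2r\zeta\le q^{-2}$ and $3^r\zeta\le1/q$. Both the queues and the batch types are indexed by $H^r$, so $N=|H|^r$. By repeating all edges equally often, we may assume that $N$ is large in terms of $q$ and $\gamma$. The types are equally likely. Type $(e_1,\dots,e_r)$ has one customer in queue $(f_1,\dots,f_r)$ if $e_l\cap f_l\ne\emptyset$ for all $l$, and none otherwise. Let $\lambda=N$, let setups take time $1$, and let services take time $q^{-3}N^{-2}$. Then $\rho\le q^{-3}$, $\sigma\le2$ and $\Gamma+N/\lambda\le4$.

\emph{Case (a).} Choose equally large sets $H_0,H_1$ of at least $(1/2-\zeta)|H|$ edges on the two sides. Their $r$-fold products form $q$ disjoint blocks of size at most $N/q$. The remainder $Z$ has size at most $2r\zeta N\le N/q^2$. A type in a block needs only queues in that block and in $Z$.

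Use rounds of length $\ell=(1+4/q)N/q$. Successive rounds treat the blocks cyclically, and each round also visits $Z$. A visit serves the arrivals up to the start of its round that have no earlier appointment. The setups and service amounts of a round total at most
\[
N/q+N/q^2+\rho q\ell\le(1-1/q)\ell ,
\]
so this is a timetable with slack $1/q$. For all types $d_A\le(q+1)\ell$. For types in a block, the time average of $d_A$ is at most $(q/2+1)\ell$. Proposition~\ref{prop:time} with $\delta=1/q$ gives
\[
T^*\le(q/2+1)\ell+(q^{-2}+q^{-1})(q+1)\ell+4q^2=\bigl(\tfrac12+O(1/q)\bigr)N .
\]

\emph{Case (b).} A type \emph{misses} a set of queues if it needs none of them. We claim that every $U\subseteq H^r$ of density greater than $\zeta_r=3^{r-1}\zeta$ is missed by at most a fraction $\zeta_r$ of the types.

For $r=1$, the edges in $U$ cover more than half of $V$. The edges that miss $U$ lie in the complement, so (b) gives the claim. For $r>1$, view $U$ as a subset of $H\times H^{r-1}$. Let $Y$ be the set of $f\in H$ whose fibre in $U$ has density greater than $\zeta_{r-1}$. Then $Y$ has density greater than $2\zeta_{r-1}\ge2\zeta$. By induction and Markov's inequality, with probability at least $1-2\zeta_{r-1}$ a random $(e_2,\dots,e_r)$ misses at most half of these fibres. In that event the other $f\in Y$ have density greater than $\zeta$, and a random $e_1$ intersects one of them with probability at least $1-\zeta$. Thus $U$ is missed with probability at most $2\zeta_{r-1}+\zeta\le\zeta_r$.

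Now take any policy, let $m=(1-1/q)N-3$, and let $t\ge m$. During $[t-m,t]$ the server is present at no more than $m+2$ queues, so more than $N/q$ queues are unvisited. Whichever queues these are, at least $(1-1/q)N$ types need one of them. The number $n_e$ of type-$e$ arrivals in this interval is Poisson with mean $m$. On every sample path,
\[
L(t)\ge(1-1/q)Nm-\sum_e|n_e-m| .
\]
Hence $T^*\ge(1-1/q)m-\sqrt m=(1-O(1/q))N$.

For large $q$ the ratio between the two cases exceeds $2-\gamma$, and $\rho\le\gamma$. In case (b), Theorem~\ref{thm:setup} with $\delta=1/4$ also gives $\Phi\ge N/10$. Using Proposition~\ref{prop:rule}, we can therefore recognize in polynomial time that an instance with $\Phi<N/20$ belongs to case (a). All other instances satisfy $\Gamma+N/\lambda\le\gamma\Phi$.
\end{proof}

\section{One-way networks}\label{sec:oneway}

With sequence-dependent switch-over times, queues with different periods share the same laps. Sampling laps independently gives each queue the right frequency, but a batch that needs many queues waits for the longest of many random gaps. We therefore recombine the laps so that every queue is visited regularly and the work is spread evenly over time.

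\subsection{Halving a collection of laps}

A \emph{plan} is a finite collection of simple laps, in which some passages through queues carry a \emph{stop} with a service amount. Its size is the total length of its laps plus all service amounts. The next result combines Euler splitting, known from edge colouring \cite{Gab}, with a continuous balancing step. Recursive balanced splitting of a tour was used for trees in \cite{BEJMRS}.

\begin{prop}\label{prop:halve}
Consider a plan of size $\Lambda$ in a one-way network. Let some queues be \emph{active}, each having an even number of stops with equal service amounts. There are two plans, each of size at most $\Lambda/2+2\Delta$, such that every active queue has half of its stops in each plan, and the total service amount of every other queue is preserved.
\end{prop}

\begin{proof}
Remove the active stops, cutting the laps at those points into directed \emph{strands}. Regard a strand as an interval made up of its mean switch-over times and its remaining service amounts. At each active queue, link the incoming strand ends in pairs, and do the same for the outgoing ends.

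Each strand has at most one link at each end, so the links arrange the strands in chains and rings. Along a ring, links between incoming ends alternate with links between outgoing ends. Every ring therefore has an even number of strands. Colour the strands red and blue so that linked ends have opposite colours.

Now sweep through the chains and rings one after another, following the links, and reverse the colour of everything swept. The red size minus the blue size changes continuously and ends at the negative of its initial value. Stop at a point where it is zero. Cut the current strand there into its swept and unswept pieces, allowing a piece of size zero. Linked ends again have opposite colours, except at the link where the sweep entered the current ring, if it is in a ring. Repair that link by cutting off a piece of size zero at its swept end and restoring the original colour of this piece.

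We have made at most two cuts. For each, take a lap of length at most $\Delta$ through the arc or node containing the cut. Extend the piece ending at the cut along this lap to the depot. Precede the piece starting at the cut by the other part of the lap. Each extension takes the colour of its piece, and a cut inside a stop divides its service amount. A cut at the depot needs no extension. All pieces now consist of whole arcs, and the added length is at most $2\Delta$.

At an active queue with $2c$ stops, exactly $c$ red pieces end and $c$ red pieces start. Join them in pairs and insert a stop at each joint. Do the same for blue. No directed cycle avoids the depot, so the joined pieces form simple laps. Apart from the extensions, both colours have size $\Lambda/2$.
\end{proof}

\subsection{Mean batch sojourn-time}

\begin{thm}\label{thm:oneway}
For every one-way network, every load and $0<\delta\le1/4$, there is a periodic timetable with
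\[
(1-\rho)E(T)\le\Bigl(\frac3{2\ln2}+15\delta\Bigr)\Phi+\frac{5\Gamma}{\delta^2}.
\]
\end{thm}

\begin{proof}
Put $\theta=\delta\eps$ and $\eta=(1-2\delta)\eps$. Take optimal rates $x_P$ on simple laps for budget $\eta$. For each queue with arrivals let $\tau_i=1/y_i$; other queues will have no stops.

Let $h_0=5\Delta/(\delta\eps)$. For $h\in[h_0,2h_0]$, let $b_i=2^{j(i)}h$ be the smallest number of this form, with integer $j(i)\ge0$, that is at least $\tau_i$. Put $b_A=\max_{i\in A}b_i$. As in power-of-two inventory policies \cite{Rou}, we average over the base. If $h=2^Uh_0$ with $U$ uniform on $[0,1]$, rounding a number up to the grid $\{2^jh:j\in\mathbb Z\}$ multiplies it by $\int_0^12^u\,du=1/\ln2$ on average. We can therefore fix $h$ such that
\begin{equation}\label{eq:dyadic}
E(b_A)\le\frac{\Phi}{\eta\ln2}+2h_0 .
\end{equation}

For a large integer $J\ge\max_ij(i)$, take $\lceil2^Jhx_P\rceil$ copies of each lap $P$. They pass $Q_i$ at least $2^Jhy_i\ge2^{J-j(i)}$ times. Put a stop with amount $\rho_ib_i$ on exactly $2^{J-j(i)}$ of these passages. If $J$ is large enough, this plan has size at most $2^J(h(\rho+\eta)+\Delta)$.

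Call it a plan of level $J$. Split each plan of level $m\ge1$ into two plans of level $m-1$ by Proposition~\ref{prop:halve}, with the queues satisfying $j(i)<m$ active. By induction, such a queue has $2^{m-j(i)}$ stops of amount $\rho_ib_i$, so the proposition applies. Each plan of level $0$ has size at most
\[
h(\rho+\eta)+\Delta+2\Delta\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)=h(\rho+\eta)+5\Delta\le(1-\theta)h .
\]

Assign these plans to consecutive intervals of length $h$, in the order of the leaves of the splitting tree, and repeat periodically. Each plan fits in its interval with slack $\theta$. Every interval $[lb_i,(l+1)b_i)$ corresponds to a plan of level $j(i)$, so it contains service amount exactly $\rho_ib_i$ for $Q_i$. Give this amount to the arrivals of the preceding interval of length $b_i$.

The intervals are nested. A batch arriving in $[lb_A,(l+1)b_A)$ therefore has all its appointments by $(l+2)b_A$. Thus $d_A\le2b_A$, and the time average of $d_A$ is at most $3b_A/2$. Proposition~\ref{prop:time} and \eqref{eq:dyadic} give
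\[
\eps E(T)\le\Bigl(\frac32+2\delta\Bigr)\Bigl(\frac{(1+4\delta)\Phi}{\ln2}+\frac{10\Delta}\delta\Bigr)+\frac{2\sigma}{\delta^2},
\]
which implies the claim.
\end{proof}

\section{Examples}\label{sec:ex}

We first apply the results to the cyclic model, and then examine the bounds in several setup systems. Mark each batch with a uniformly chosen queue $\iota\in A$, and let $p=\max_i\Prob(\iota=i)$.

\subsection{A cyclic system without skipping}

In the model of \cite{GKA16} the network is a single cycle, of length $E(S)$. Here $\Phi=\Delta=E(S)$, so the system is not large and we use the propositions directly. For $0<\delta\le1/2$ they give
\begin{equation}\label{eq:cyclic}
\Bigl(\frac12-p\Bigr)E(S)-\frac{\eps N}{2\lambda}\le\eps T^*\le(1+4\delta)E(S)+\frac{2\sigma}{\delta^2}.
\end{equation}
For the lower bound, let $Q_i$ be open while the server is there. Proposition~\ref{prop:budget} allows $y_i=\eps/E(S)$ in Proposition~\ref{prop:count}. Since $\sum_i\omega_i\le1$, we have $E((1-\omega_\iota)^2)\ge1-2p$. For the upper bound, use slack $\delta\eps$ and one service slot per queue in a cycle of length $C=E(S)/((1-\delta)\eps)$. Map the arrivals between the ends of two successive slots of a queue increasingly onto the second slot. Then $0\le\phi_i(a)-a\le C$, and Proposition~\ref{prop:time} applies.

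Neither side of \eqref{eq:cyclic} depends on the order of the queues when $E(S)$ is fixed. Suppose that $p\to0$ and $\sigma+\eps N/\lambda=o(E(S))$. Then changing the discipline and reordering the queues together improve on this simple timetable by a factor of at most $2+o(1)$.

\subsection{Systems with unit setups}

With unit deterministic setups, Cauchy--Schwarz gives
\[
\Phi\ge\Bigl(\sum_i\sqrt{\Prob(\iota=i)}\Bigr)^2\ge\frac1p ,
\]
while equal periods give $\Phi\le N$. A sequence with $N\to\infty$, $p=O(1/N)$ and bounded $\sigma$ is therefore large whenever $(1-\rho)/\lambda\to0$. This includes heavy traffic approached at any speed.

Both constants in \eqref{eq:main} are attained among setup systems with $|A|\le k$. The constant $1/2$ is attained when every batch needs one queue. For the other, fix $k$ and let $A$ be a uniformly chosen $k$-set, so that $\Phi=N$. Take $\lambda=N\binom Nk$ and deterministic service times so small that $\rho\to0$. During $[t-m,t]$ the server visits at most $m+2$ queues. At least a fraction $1-((m+2)/N)^k$ of the types need some other queue, and their arrivals in $[t-m,t-m+1]$ are incomplete at $t$. The expected total absolute deviation of the type counts in a unit interval is at most $\lambda/\sqrt N$. Hence
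\[
T^*\ge\sum_{m=1}^{N-2}\Bigl(1-\Bigl(\frac{m+2}N\Bigr)^k\Bigr)-\sqrt N=\Bigl(\frac k{k+1}-o(1)\Bigr)N .
\]

Finally, the grouping in Proposition~\ref{prop:rule} is essential; a similar effect occurs in broadcasting \cite{DS}. Let $N=2n$. Half of the batches have one customer in each of $Q_1,\dots,Q_n$, and the others have one customer in a uniformly chosen remaining queue. Again $\Phi=N$. The square-root rule for individual customers visits each of the first $n$ queues $\sqrt n$ times as often as each of the others. The latter then have visit rate at most $\eps n^{-3/2}$, and Proposition~\ref{prop:count} gives
\[
\eps E(T)\ge\tfrac14(1-2/n)\,n^{3/2}-\frac{\eps N}{2\lambda}.
\]
In a large system this exceeds the optimum by a factor of order at least $\sqrt N$, whatever the service discipline.

\section{Conclusion and further research}\label{sec:concl}

In large setup systems and large one-way networks, the optimal mean batch sojourn-time is determined by $\Phi/(1-\rho)$ up to a small constant factor. Timetables with a route fixed in advance achieve this order. For setup systems the factor is 2, and under the Small Set Expansion Hypothesis this is the threshold of polynomial-time approximation, unless $\mathrm{P}=\mathrm{NP}$.

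Several cases are not covered. On general networks we have proved only the lower bound, since Proposition~\ref{prop:halve} uses that every cycle contains the depot. If $\eps N/\lambda$ is not small compared with $\Phi$, a policy may profit from skipping empty queues, and a different benchmark is needed. The hard instances are lightly loaded and have unrestricted $k$. It remains to determine whether the threshold is also 2 in heavy traffic, and what it is for fixed $k$.

\end{document}
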